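# On the Conditioning of Universal Equivariant Set Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

PointNet becomes universal for permutation equivariant functions once it is given one linear transmission layer (Segol & Lipman, 2020). For approximation alone, further transmissions are therefore redundant. A single sum is, however, known to be a badly conditioned encoding of a set. We ask how much conditioning each additional transmission buys.

We answer this question up to constant factors. Call the product of the Lipschitz constants of a network's pointwise blocks its *gain*. For sets of fixed size $n\ge 3$ and $r<n$ transmissions we prove that: (i) at any width and depth, approximating max pooling to accuracy $\epsilon$ requires gain of order
$$(\log\tfrac1\epsilon)^{1/2},\quad(\log\tfrac1\epsilon)^{1/4},\quad(\log\log\tfrac1\epsilon)^{1/2},\quad(\log\log\tfrac1\epsilon)^{1/4},\quad(\log\log\log\tfrac1\epsilon)^{1/2},\quad\dots$$
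for $r=1,2,3,4,5,\dots$; and (ii) the same gain suffices for every Lipschitz equivariant function. Thus every two transmissions buy exactly one logarithm.

Both statements come from determining the optimal distortion with which $r$ adaptive sums can encode a multiset.

## 1 Introduction

A permutation equivariant function assigns an output to each element of a set $X=(x_1,\dots,x_n)^T\in\mathbb R^{n\times k}$, regardless of the order in which the elements are listed. Standard networks for such functions alternate two operations. A PointNet block (Qi et al., 2017) applies one multi-layer perceptron (MLP) to every row, and a linear transmission hands every row the mean of all rows. DeepSets (Zaheer et al., 2017) may transmit in every layer. Segol & Lipman (2020) showed that their model PointNetST, which transmits once, already approximates every continuous equivariant function on the cube $K=[0,1]^{n\times k}$.

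Universality does not say how steep the blocks must be. We measure this by the *gain*, the product of their Euclidean Lipschitz constants. After all blocks but the last are rescaled to be 1-Lipschitz, the gain is the factor by which the last block may amplify what it receives. Up to a constant it is at most the product of the spectral norms of the layers, a quantity used in generalization bounds (Bartlett et al., 2017). For example, the log-sum-exp approximation of the maximum (see Wagstaff et al., 2022) uses one transmission and has gain exponential in $1/\epsilon$.

The closest earlier results concern a single pooling. Amir et al. (2023) showed that a sum of features is not bi-Lipschitz on multisets if the feature map is differentiable somewhere. Davidson & Dym (2025) quantified this for random features: the lower Hölder exponent in expectation is $3/2$ for ReLU and at least $n$ for smooth activations. Reshef & Dym (2025) showed that one piecewise linear Janossy pooling of arity less than $n$ is not injective. Other work measures the pooled dimension (Wagstaff et al., 2022; Syed et al., 2026) or the number of parameters (Siegel et al., 2026; Bhattacharyya, 2026). We know of no earlier estimate of how the necessary gain depends on the number of transmissions.

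Write $\log^{(j)}$ for the $j$-fold iterated binary logarithm, and set
$$\lambda_r(\epsilon)=\begin{cases}\big(\log^{(\lceil r/2\rceil)}\frac1\epsilon\big)^{1/2}&r\text{ odd},\\[2pt]\big(\log^{(r/2)}\frac1\epsilon\big)^{1/4}&r\text{ even}.\end{cases}$$
Let $\mathrm{Max}(X)=\mathbf 1\max_iX_{i1}$ be one channel of the max pooling used in PointNetSeg. Our main result is the following.

**Theorem 1.** *Let $n\ge3$ and $1\le r<n$. There are $c,C,\epsilon_0>0$, depending only on $n,k,l$, such that for all $0<\epsilon<\epsilon_0$:*

*(i) Every network with $r$ transmissions that approximates $\mathrm{Max}$ within $\epsilon$ on $K$ has gain at least $c\lambda_r(\epsilon)$.*

*(ii) Every 1-Lipschitz equivariant map $H:K\to\mathbb R^{n\times l}$ is approximated within $\epsilon$ by a ReLU network with $r$ transmissions and gain at most $C\lambda_r(\epsilon)$.*

So the models with $1,2,\dots,n-1$ transmissions, all of which are universal, form a strict hierarchy. No amount of width or pointwise depth makes up for a missing transmission. Two consequences are:

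**Corollary 1.** *Let $n\ge3$ and $1\le r<n$.*

*(a) For large $\Lambda$, the infimal error $\epsilon^*$ for $\mathrm{Max}$ with $r$ transmissions and gain at most $\Lambda$ is the reciprocal of a tower: $\log^{(\lceil r/2\rceil)}(1/\epsilon^*)$ is of order $\Lambda^2$ for odd $r$ and $\Lambda^4$ for even $r$.*

*(b) If a DeepSets network with 1-Lipschitz activations transmits in $r$ of its layers and approximates $\mathrm{Max}$ within $\epsilon$, then the product of the spectral norms of its layers is $\Omega(\lambda_r(\epsilon))$.*

Theorem 1 rests on a statement about metric embeddings. An $r$-round encoder (Definition 1) computes $r$ sums of Lipschitz features, where each feature may depend on the earlier sums. Let $d$ be the matching distance between multisets.

**Theorem 2.** *Let $1\le r<n$. Consider the numbers $D$ for which some $r$-round encoder $G$ with 1-Lipschitz features satisfies*
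$$d(\mathbf x,\mathbf y)\le D\,\|G(\mathbf x)-G(\mathbf y)\|\qquad\text{for all }\mathbf x,\mathbf y\in[0,1]^n\text{ with }d(\mathbf x,\mathbf y)\ge\epsilon .$$
*Their infimum is $\Theta(\lambda_r(\epsilon))$ as $\epsilon\to0$, with constants depending only on $n$.*

The case $r=1$ combines classical ideas. Its upper bound uses features at all dyadic scales (Assouad, 1983; Indyk & Thaper, 2003). Its lower bound applies quantitative differentiation (Dorronsoro, 1985; Bates et al., 1999) to the pair $\{a,a\}$, $\{a-h,a+h\}$, the kind of pair used by Amir et al. and by Davidson & Dym. Our contribution is the case $r\ge2$. There the lower bound eliminates rounds, as in communication complexity (Miltersen et al., 1998), but it removes two rounds for the price of one logarithm. The upper bound shows that this price is exact.

## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is the Euclidean or Hilbert norm, also on product spaces, and $\|\cdot\|_\infty$ is the largest absolute entry. We write $t_+=\max(t,0)$. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n,k,l$. We always take $\epsilon$ below a threshold depending only on these numbers, and put $L=\log(1/\epsilon)$. For fixed $c>0$,
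$$\lambda_r(c\epsilon)\asymp\lambda_r(\epsilon),\qquad\text{and}\qquad\lambda_{r-2}(L^{-c})\asymp\lambda_r(\epsilon)\quad\text{for }r\ge3.\tag{1}$$

**Matching distance.** Let $d(X,Y)=\min_{\pi\in S_n}\sum_i\|x_i-y_{\pi(i)}\|$. For sorted $\mathbf x,\mathbf y\in\mathbb R^n$,
$$d(\mathbf x,\mathbf y)=\sum_i|x_i-y_i|=\int\big|\#\{i:x_i\le t\}-\#\{i:y_i\le t\}\big|\,dt .$$
In particular, appending the same entries to both vectors does not change $d$. For a given pair $\mathbf x,\mathbf y$ and a function $f$ on $\mathbb R$, we write $\nu(f)=\sum_if(x_i)-\sum_if(y_i)$.

**Lipschitz maps.** We use three standard facts.

- **(F1)** A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant (Kirszbraun, 1934; Valentine, 1945).
- **(F2)** If all components of $f=(f_\alpha)$ are $C$-Lipschitz and at most $N$ of them are nonzero at each point, then $f$ is $C\sqrt{2N}$-Lipschitz.
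- **(F3)** Suppose $f$ is real-valued and $f(x)-f(y)\le D\|g(x)-g(y)\|+\eta(x)$ for all $x,y$. Then $\tilde f(v)=\inf_y\big(f(y)+D\|v-g(y)\|\big)$ is $D$-Lipschitz, and $f(x)-\eta(x)\le\tilde f(g(x))\le f(x)$. This is the formula of McShane (1934).

**Encoders.** The information that a network transmits is described as follows.

**Definition 1.** An *$r$-round $C$-encoder* on $\mathbb R^n$ is a map $G=(g_1,\dots,g_r)$ of the form
$$g_t(\mathbf x)=\sum_{i=1}^n\phi_t\big(x_i,g_{<t}(\mathbf x)\big),\qquad g_{<t}=(g_1,\dots,g_{t-1}),$$
where the $\mathcal H_t$ are Hilbert spaces and each feature map $\phi_t:\mathbb R\times\mathcal H_1\times\dots\times\mathcal H_{t-1}\to\mathcal H_t$ is $C$-Lipschitz.

If $G$ is a $C$-encoder with $C\ge1$, then $(C^{-t}g_t)_t$ is a 1-encoder. So $O(1)$-encoders and 1-encoders are interchangeable in all our estimates.

We will compare two inputs by freezing the sums of one of them. Put $\Delta_t=\nu\big(\phi_t(\cdot,g_{<t}(\mathbf y))\big)$. For an $O(1)$-encoder, $\|g_t(\mathbf x)-g_t(\mathbf y)-\Delta_t\|\lesssim\|g_{<t}(\mathbf x)-g_{<t}(\mathbf y)\|$. Induction on $t$ gives
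$$\|G(\mathbf x)-G(\mathbf y)\|\asymp\sum_t\|\Delta_t\|.\tag{2}$$

## 3 Multi-round sum encoders

This section proves Theorem 2. To see where the rates come from, note that there are $L$ dyadic scales between $\epsilon$ and $1$. One round must spread its Euclidean Lipschitz budget over all of them, which costs $\sqrt L$. Two rounds can handle $\sqrt L$ scales each, which costs $L^{1/4}$. If more rounds follow, the first two are better spent on locating and centering clusters, after which only $O(\log L)$ scales remain.

### 3.1 Pairs that are hard to separate

For a Lipschitz map $f$ from $[0,1]$ to a Hilbert space, let $D_qf$ be the step function equal to the slope $(f(b)-f(a))/(b-a)$ on each dyadic interval $[a,b]$ of length $2^{-q}$. For $q\le q'$, $D_qf$ is an orthogonal projection of $D_{q'}f$ in $L^2$, so
$$\|D_{q'}f-D_qf\|_2^2=\|D_{q'}f\|_2^2-\|D_qf\|_2^2.$$
Let $1\le m\le N$ be integers. Summing this identity over $\lfloor N/m\rfloor$ consecutive steps of length $m$ shows that some $0\le q\le N-m$ satisfies
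$$\|D_{q+m}f-D_qf\|_2^2\le2\,\mathrm{Lip}(f)^2\,m/N.\tag{3}$$

**Lemma 1.** *Let $f,e$ be $O(1)$-Lipschitz maps from $[0,1]$ to Hilbert spaces, and let $1\le m\le N$. There are a dyadic interval $Q$ with $|Q|\ge2^{-N}$ and midpoint $s_0$, and a vector $v$, such that for all $s\in Q$,*
$$\|f(s)-f(s_0)-(s-s_0)v\|+\|e(s)-e(s_0)\|\lesssim\big(\sqrt{m/N}+\|D_Ne\|_2+2^{-m}\big)|Q|.$$
*At the endpoints of $Q$ the term $2^{-m}$ can be dropped.*

*Proof.* Take $q$ from (3). Since $\|D_{q+m}e\|_2\le\|D_Ne\|_2$, there is a dyadic interval $Q$ of length $2^{-q}$ on which the average of $\|D_{q+m}f-D_qf\|^2+\|D_{q+m}e\|^2$ is $\lesssim m/N+\|D_Ne\|_2^2$. Let $v$ be the slope of $f$ on $Q$.

Divide $Q$ into $2^m$ equal parts. If $s$ is an endpoint of a part, integrate from $s_0$ to $s$ and apply the Cauchy–Schwarz inequality. This gives the bound without $2^{-m}$. Every other $s\in Q$ is within $2^{-m}|Q|$ of such a point. ∎

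The next lemma linearizes two rounds together. The difficulty is that the second feature map depends on where we look, through the first sum. We therefore move the input along a line on which the first sum barely changes.

**Lemma 2.** *Let $n\ge3$ and $p=\lceil\log2n\rceil$, and let $m\ge1$ and $w\ge2(m+p)$ be integers. For every two-round 1-encoder $G$ there are $h\ge2^{-2w^2}$ and $\mathbf z=(b,a,\dots,a)$, with $0\le b\le a-h$ and $a+h\le1$, such that*
$$\|G(\mathbf z+h\mathbf u)-G(\mathbf z)\|\lesssim\big(\sqrt{m/w}+2^{-m}\big)h$$
*for all $\mathbf u\in[-1,1]^n$ with $u_1=0$ and $\sum_iu_i=0$. If $\mathbf u\in\{-1,0,1\}^n$, the term $2^{-m}$ can be dropped.*

*Proof.* Apply (3) to $\phi_1$, with step $w$ and $N=w^2$, and average over the dyadic intervals of length $2^{-q}$. We obtain a dyadic interval $J=[c,c+|J|]$ with $|J|\ge2^{-w^2}$ such that, with $v_1$ the slope of $\phi_1$ on $J$, the map
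$$e_0(s)=\frac{\phi_1(c+|J|s)-\phi_1(c)}{|J|}-sv_1\qquad\text{satisfies}\qquad\|D_we_0\|_2^2\le2/w.$$

For $s\in[0,1]$ put $\alpha(s)=\frac12+2^{-p}s$ and $\beta(s)=\frac12-(n-1)2^{-p}s$, and let
$$a(s)=c+|J|\alpha(s),\qquad\mathbf z(s)=\big(c+|J|\beta(s),\,a(s),\dots,a(s)\big).$$
Because $\beta+(n-1)\alpha$ is constant, the linear part of $\phi_1$ cancels along this line:
$$e(s):=g_1(\mathbf z(s))/|J|=\text{const}+e_0(\beta(s))+(n-1)e_0(\alpha(s)).$$
A dyadic interval of length $2^{-(w-p)}$ is mapped by $\alpha$ onto one dyadic interval of length $2^{-w}$, and by $\beta$ onto a union of $n-1$ of them. Both maps are injective, so $\|D_{w-p}e\|_2\lesssim\|D_we_0\|_2\lesssim w^{-1/2}$.

Now apply Lemma 1, with $N=w-p$, to $e$ and the $O(1)$-Lipschitz map
$$f(s)=\big(\phi_1(a(s)),\ \phi_2(a(s),g_1(\mathbf z(s)))\big)/|J|.$$
Set $\mathbf z=\mathbf z(s_0)$, $a=a(s_0)$ and $h=2^{-p-1}|J||Q|$. Then $h\ge2^{-w^2-w-1}\ge2^{-2w^2}$. Moreover $a(Q)=[a-h,a+h]$ lies in the right half of $J$, and $b=z_1$ lies in the left half.

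Replacing $g_1(\mathbf z(s))$ by $g_1(\mathbf z)$ changes $f(s)$ by at most $\|e(s)-e(s_0)\|$. Hence on $[a-h,a+h]$ both $\phi_1$ and $\phi_2(\cdot,g_1(\mathbf z))$ are within $O\big((\sqrt{m/w}+2^{-m})h\big)$ of affine maps. At the points $a$ and $a\pm h$ the term $2^{-m}$ is not needed. An affine map has the same sum over the last $n-1$ entries of $\mathbf z+h\mathbf u$ as over those of $\mathbf z$. The claim follows from (2). ∎

**Lemma 3.** *Let $1\le r<n$ and let $G$ be an $r$-round 1-encoder on $\mathbb R^n$. There are $h\ge\epsilon$ and $\mathbf x,\mathbf y\in[0,1]^n$ such that the last $n-r+1$ entries of $\mathbf y$ all equal $\max\mathbf y$,*
$$\mathbf x=\mathbf y+(0,\dots,0,-h,h),\qquad\text{and}\qquad\|G(\mathbf x)-G(\mathbf y)\|\lesssim h/\lambda_r(\epsilon).$$

*Proof.* We use induction on $r$, for all $n>r$.

For $r=1$, apply Lemma 1 with $f=\phi_1$, $e=0$, $m=1$ and $N=\lfloor L\rfloor-1$. Take $\mathbf y=s_0\mathbf 1$ and $h=|Q|/2$, and add the estimates at the two endpoints of $Q$.

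For $r\ge2$, let $w=\lfloor\sqrt L/2\rfloor$, so that $2^{-2w^2}\ge\sqrt\epsilon$. The case $r=2$ is Lemma 2 with $m=1$ and $\mathbf u=(0,\dots,0,-1,1)$, since $w^{-1/2}\asymp L^{-1/4}$.

Let $r\ge3$. Apply Lemma 2 to the first two rounds with $m=\lceil\log L\rceil$. It gives $\mathbf z=(b,a,\dots,a)$ and a step $h_0\ge\sqrt\epsilon$, with error $O(L^{-1/5}h_0)$. For $\xi\in[0,1]^{n-2}$ define
$$\mathbf x(\xi)=\mathbf z+\frac{h_0}n\Big(0,\,-\sum_j\xi_j,\ \xi_1,\dots,\xi_{n-2}\Big)\in[0,1]^n.$$
Its first two entries are at most $a$, and the others are at least $a$.

Let $\hat G=(\hat g_t)$ be obtained by replacing $g_1,g_2$ with the constants $g_1(\mathbf z),g_2(\mathbf z)$ and then running rounds $3,\dots,r$. Lemma 2 and induction over the rounds give
$$\|G(\mathbf x(\xi))-\hat G(\mathbf x(\xi))\|\lesssim L^{-1/5}h_0.\tag{4}$$

We simulate $\hat G$ by an $(r-2)$-round encoder $G'$ on $\mathbb R^{n-2}$. For $3\le t\le r$, round $t-2$ of $G'$ computes
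$$\sum_jh_0^{-1}\phi_t\big(a+h_0\xi_j/n,\ \hat g_{<t}\big),$$
and its first round also computes $\sum_j\xi_j$. To recover $\hat g_t/h_0$ from the displayed sum, one adds the contribution of the first two entries,
$$h_0^{-1}\phi_t(b,\hat g_{<t})+h_0^{-1}\phi_t\Big(a-\frac{h_0}n\sum_j\xi_j,\ \hat g_{<t}\Big).$$
By induction on $t$, $\hat g_t/h_0$ is an $O(1)$-Lipschitz function of the first $t-2$ rounds of $G'$. Hence $G'$ is a well-defined $O(1)$-encoder, and $\hat G(\mathbf x(\xi))/h_0$ is an $O(1)$-Lipschitz function of $G'(\xi)$.

Apply the induction hypothesis to $G'$ with accuracy $\epsilon'=L^{-1/10}$. It gives a pair in $[0,1]^{n-2}$ with step $h'\ge\epsilon'$. The image $\mathbf x,\mathbf y$ of this pair under $\xi\mapsto\mathbf x(\xi)$ has the required form, with step $h=h_0h'/n\ge\epsilon$. By (4) and (1),
$$\|G(\mathbf x)-G(\mathbf y)\|\lesssim L^{-1/5}h_0+\frac{h_0h'}{\lambda_{r-2}(\epsilon')}\lesssim h\Big(L^{-1/10}+\frac1{\lambda_r(\epsilon)}\Big)\lesssim\frac h{\lambda_r(\epsilon)}.\qquad∎$$

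### 3.2 Encoders that separate all pairs

Our basic features are the hat functions $\tau_{\sigma,j}(x)=(\sigma-|x-j\sigma|)_+$, for $\sigma>0$ and $j\in\mathbb Z$. Two multisets can be told apart by a hat that avoids any one prescribed point.

**Lemma 4.** *Let $\mathbf x,\mathbf y$ be sorted vectors of the same length, at most $n$, with $|x_i-y_i|\ge10\sigma$ for some $i$. For every $\theta\in\mathbb R$ there is $j$ with $|j\sigma-\theta|\ge4\sigma$ and $|\nu(\tau_{\sigma,j})|\ge\sigma/(4n)$.*

*Proof.* After reflecting the line and exchanging the vectors if necessary, we have $\theta\ge(x_i+y_i)/2$ and $x_i<y_i$. Let $f=\sum_{j\le\lceil x_i/\sigma\rceil}\tau_{\sigma,j}$. Then $0\le f\le\sigma$, with $f=\sigma$ on $(-\infty,x_i]$ and $f=0$ on $[y_i,\infty)$. So $\nu(f)\ge i\sigma-(i-1)\sigma=\sigma$. At most $4n$ hats are nonzero at some entry, and every hat in $f$ has $j\sigma\le x_i+\sigma\le\theta-4\sigma$. ∎

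We also need local coordinates that do not move when a rough estimate $\gamma$ of the scale changes.

**Lemma 5.** *There is a family $\mathcal S$ of 64 functions $S:\mathbb R\times[0,\infty)\to\mathbb R$, each $O(1)$-Lipschitz and satisfying $S(x,0)=0$, with the following property. For all $x_0\in\mathbb R$ and $\gamma_0>0$, there is $S\in\mathcal S$ such that $S(x,\gamma)-x$ is constant on $[x_0-\gamma_0,x_0+\gamma_0]\times[\gamma_0,2\gamma_0]$.*

*Proof.* Let $\chi$ be the trapezoid equal to 1 on $[1,4]$ and to 0 outside $(1/2,8)$. For $c\in\{0,\dots,3\}$ and $c'\in\{0,\dots,15\}$ put
$$S(x,\gamma)=\sum_{q\equiv c\ (\mathrm{mod}\ 4)}2^q\,\chi(2^{-q}\gamma)\,\operatorname{dist}(2^{-q}x-c',16\mathbb Z).$$
Each term is $O(1)$-Lipschitz and at most one is nonzero at each point, so $S$ is $O(1)$-Lipschitz.

Given $\gamma_0$, choose $q$ with $2^q\le\gamma_0<2^{q+1}$, and take $c\equiv q$. Then $\chi(2^{-q}\gamma)=1$ on the rectangle, and $2^{-q}x$ ranges over an interval of length at most 4. For some $c'$ this interval lies in $c'+[0,8]+16\mathbb Z$, where the distance function has slope 1. ∎

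We prove the upper bound in a scale-invariant form, which suits the recursion. Let $M(\mathbf x,\mathbf y)=\max(\|\mathbf x\|_\infty,\|\mathbf y\|_\infty)$.

**Lemma 6.** *For $1\le r<n$ there is an $r$-round $O(1)$-encoder $G$ on $\mathbb R^n$ such that*
$$d(\mathbf x,\mathbf y)\lesssim\lambda_r(\epsilon)\,\|G(\mathbf x)-G(\mathbf y)\|\qquad\text{whenever}\qquad d(\mathbf x,\mathbf y)\ge\epsilon M(\mathbf x,\mathbf y).$$

*Proof.* We first fix notation for checking a construction against a pair. Sort $\mathbf x$ and $\mathbf y$, and let $\rho=d(\mathbf x,\mathbf y)\ge\epsilon M$, which we may assume is positive. Choose $i$ with $|x_i-y_i|\ge\rho/n$, and a power of two $\sigma_0$ with $\rho/(20n)<\sigma_0\le\rho/(10n)$.

Given $A\ge2$, one of the $n$ intervals $(A^t\rho,A^{t+1}\rho]$, $0\le t<n$, contains none of the distances $|x_j-x_i|$. Call it $(R,AR]$, and put $I=\{j:|x_j-x_i|\le R\}$. The numbers $x_j,y_j$ are *inner points* if $j\in I$, and *outer points* otherwise. Since $|x_j-y_j|\le\rho$ for all $j$, we have:

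- $\rho\le R\le A^{n-1}\rho$;
- inner points are within $2R$ of $x_i$;
- outer points are farther than $(A-1)R$ from $x_i$.

Lemma 4 applies at scale $\sigma_0$ both to $\mathbf x,\mathbf y$ and to the subvectors $\mathbf x_I,\mathbf y_I$.

**One round.** Use the feature map
$$\Phi_\epsilon(x)=L^{-1/2}\big(\tau_{\sigma,j}(x)\big)_{\sigma\in2^{\mathbb Z},\ 2\le|j|\le21n/\epsilon}\in\ell^2.$$
A coordinate can be nonzero only if $\sigma<|x|<(21n/\epsilon+1)\sigma$. So $O(L)$ coordinates are nonzero at each point, and $\Phi_\epsilon$ is $O(1)$-Lipschitz by (F2).

Lemma 4 with $\theta=0$ gives a hat $\tau_{\sigma_0,j}$ with $|j|\ge4$. It is nonzero at some entry, so $|j|\le M/\sigma_0+1\le21n/\epsilon$. Therefore $\|\nu(\Phi_\epsilon)\|\gtrsim\rho/\sqrt L$.

**Two rounds: construction.** Let $w=\lceil\sqrt L\rceil$, $B=2^w$ and $\delta=B^{-4n}$. We place wide hats at every $w$-th scale:
$$\omega_{s,j}(x)=(4s-|x-js|)_+,\qquad s\in B^{\mathbb Z},\quad5\le|j|\le2/\epsilon.$$
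At each point $O(L/w+1)=O(w)$ of them are nonzero. Hence
$$\phi_1=\big(\Phi_\delta,\ w^{-1/2}(\omega_{s,j})_{s,j}\big)$$
is $O(1)$-Lipschitz. Note that the hats in $\Phi_\delta$ have weight $(4nw)^{-1/2}$.

For an arbitrary input $\mathbf v\in\mathbb R^n$, the sum $\Omega_{s,j}=\sum_a\omega_{s,j}(v_a)$ is $\sqrt w$ times a coordinate of $g_1(\mathbf v)$. Define
$$u_{s,j}(x,g_1)=\min\Big\{\omega_{s,j}(x),\ \Omega_{s,j},\ \min_{1\le p\le n}\big|\omega_{s,j}(x)-\Omega_{s,j}/p\big|\Big\},$$
$$\Gamma_{s,j}(x,g_1)=\Big(\min\big\{\tau_{\sigma,j'}(x),\,(u_{s,j}-\sigma)_+\big\}\Big)_{\sigma\in2^{\mathbb Z}\cap[B^{-3n}s,\,s],\ j'\in\mathbb Z},$$
and let $\phi_2=w^{-1/2}(\Gamma_{s,j})_{s,j}$. Two observations bound its Lipschitz constant on $\mathbb R\times g_1(\mathbb R^n)$.

First, each block $\Gamma_{s,j}$ is $O(\sqrt w)$-Lipschitz. With $u=u_{s,j}$ held fixed, it is $O(\sqrt w)$-Lipschitz in $x$ by (F2). With $x$ held fixed, it is 2-Lipschitz in $u$: at each scale $\sigma$ at most two coordinates vary, and they vary only for $u\in[\sigma,2\sigma]$. Finally, $u_{s,j}$ is 1-Lipschitz in $x$ and $\sqrt w$-Lipschitz in $g_1$.

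Second, only $O(1)$ blocks are nonzero at each point $(x,g_1(\mathbf v))$. Suppose $\Gamma_{s,j}\ne0$, so that $u_{s,j}>B^{-3n}s$. Then $\omega_{s,j}$ is positive at $x$ and at some number $p\ge1$ of entries of $\mathbf v$. For this $p$, the quantity $\Omega_{s,j}/p$ is the average of $\omega_{s,j}$ over those entries. So one of them satisfies $B^{-3n}s<|x-v_a|<8s$. This leaves $O(1)$ choices of $s\in B^{\mathbb Z}$, and at most eight choices of $j$ for each.

By (F2), $\phi_2$ is $O(1)$-Lipschitz on $\mathbb R\times g_1(\mathbb R^n)$. We extend it by (F1).

**Two rounds: separation.** Take $A=B^3$, and choose $s\in B^{\mathbb Z}$ with $BR\le s<B^2R$. As $B$ is large, $B^{-3n}s\le\sigma_0\le s$. Inner points are within $2s/B$ of $x_i$, and outer points are farther than $8s$ from it.

Suppose first that $|x_i|<8s$. Lemma 4 for $\mathbf x_I,\mathbf y_I$, with $\theta=0$, gives a hat $\tau_{\sigma_0,j'}$ that is nonzero at an inner point. It therefore vanishes at the outer points, and $4\le|j'|\le9B^{3n}+1$. So it occurs in $\Phi_\delta$, and $\|g_1(\mathbf x)-g_1(\mathbf y)\|\gtrsim\rho/\sqrt w$.

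Now suppose that $|x_i|\ge8s$. Choose $j$ with $js-x_i\in[\frac32s,\frac52s)$. Then $5\le|j|\le M/s+\frac52\le2/\epsilon$. The hat $\omega=\omega_{s,j}$ vanishes at the outer points. On the convex hull of the inner points it has slope 1 and is at least $s$.

Freeze $g_1$ at $\mathbf y$, and let $\mu$ be the mean of $\mathbf y_I$. Then $\Omega_{s,j}=|I|\,\omega(\mu)\ge s$. For an inner point $x$, the quantity $|\omega(x)-\Omega_{s,j}/p|$ equals $|x-\mu|\le4s/B$ when $p=|I|$. For every other $p$ it is at least $s/n-4s/B\ge4s/B$. Thus $u_{s,j}=|x-\mu|$ at inner points, and $u_{s,j}=0$ at outer points.

Apply Lemma 4 to $\mathbf x_I,\mathbf y_I$ with $\theta=\mu$. On the support of the resulting hat $\tau_{\sigma_0,j'}$ we have $|x-\mu|\ge3\sigma_0$. So coordinate $(\sigma_0,j')$ of $\Gamma_{s,j}$ equals this hat at all inner points, and vanishes at all outer points. By (2),
$$\|G(\mathbf x)-G(\mathbf y)\|\gtrsim\rho/\sqrt w\asymp\rho/L^{1/4}.$$

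**Three or more rounds: construction.** Round 1 uses $\phi_1(x)=(\Phi_{\epsilon/2}(x),x)$. The one-round case, together with $M(\mathbf v,\mathbf v')\le\|\mathbf v\|_\infty+d(\mathbf v,\mathbf v')$, gives a number $D\asymp\sqrt L$ such that
$$d(\mathbf v,\mathbf v')\le D\|g_1(\mathbf v)-g_1(\mathbf v')\|+\epsilon\|\mathbf v\|_\infty\qquad\text{for all }\mathbf v,\mathbf v'\in\mathbb R^n.$$
By (F3) there are $D$-Lipschitz functions $q_1,\dots,q_n$ such that $q_a(g_1(\mathbf v))$ is within $\epsilon\|\mathbf v\|_\infty$ of the $a$-th smallest entry of $\mathbf v$. For $a,b\in\{1,\dots,n\}$ define the $O(1)$-Lipschitz gate
$$\gamma_{ab}(x,g_1)=D^{-1}\big(\tfrac12|q_a-q_b|-|x-q_a|\big)_+.$$

Round 2 computes the sums $\Sigma_{abS}=\sum_jS\big(v_j,\gamma_{ab}(v_j,g_1)\big)$ for all $a,b$ and all $S\in\mathcal S$. From these we form $O(1)$ *residual maps*, each $O(1)$-Lipschitz in $(x,g_1,g_2)$. One of them is $x-\frac1n\sum_jv_j$. The others, indexed by $a,b,S$ and $1\le p\le n$, are
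$$S(x,\gamma_{ab})-\Sigma_{abS}/p,\qquad\text{clipped to the interval }[-\gamma_{ab},\gamma_{ab}].$$

Let $G'$ be the encoder given by induction for $r-2$ rounds and accuracy $\epsilon'=L^{-n}$. In rounds $3,\dots,r$ we run one copy of $G'$ for each residual map, on the vector of residuals of the $n$ entries. The result is an $O(1)$-encoder $G$.

**Three or more rounds: separation.** Take $A=L$, and let $\mu_x,\mu_y$ be the means of $\mathbf x_I,\mathbf y_I$. We claim that:

1. $|\mu_x-\mu_y|\le\|G(\mathbf x)-G(\mathbf y)\|$.
2. Some residual map sends $\mathbf x,\mathbf y$ to the vectors $\mathbf x',\mathbf y'$ with entries $x_j-\mu_x$ and $y_j-\mu_y$ for $j\in I$, and $0$ for $j\notin I$.

If $I$ contains every index, both claims follow from the plain sum in round 1.

Otherwise let $b\notin I$ minimize $E=|x_b-x_i|$, so that $E>LR$. For either input, $q_i$ is within $2R$ of $x_i$ and $q_b$ is within $2R$ of $x_b$. At outer points $|x-q_i|\ge E-3R>E/2+2R$, so $\gamma_{ib}=0$. At inner points $|D\gamma_{ib}-E/2|\le6R$, so $\gamma_{ib}\in[\gamma_0,2\gamma_0]$ with $\gamma_0=E/(3D)$. Also $\gamma_0\ge4R$, since $L/D\to\infty$.

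By Lemma 5 there are $S\in\mathcal S$ and a constant $\kappa$, the same for both inputs, with $S(x,\gamma_{ib})=x+\kappa$ at inner points and $S(x,\gamma_{ib})=0$ at outer points. Hence $\Sigma_{ibS}$ takes the values $|I|(\mu_x+\kappa)$ and $|I|(\mu_y+\kappa)$, which proves claim 1. Claim 2 holds with $p=|I|$, because the inner residuals have absolute value at most $4R\le\gamma_0$ and are not clipped.

If $|\mu_x-\mu_y|\ge\rho/(2n)$, claim 1 finishes the proof. Otherwise, removing the common zeros,
$$d(\mathbf x',\mathbf y')=\sum_{j\in I}|x_j-y_j-\mu_x+\mu_y|\ge\frac\rho{2n},\qquad\text{while}\qquad\epsilon'M(\mathbf x',\mathbf y')\le4RL^{-n}\le\frac{4\rho}L\le\frac\rho{2n}.$$
So the induction hypothesis applies to $\mathbf x',\mathbf y'$. By (1),
$$\rho\lesssim\lambda_{r-2}(\epsilon')\|G'(\mathbf x')-G'(\mathbf y')\|\lesssim\lambda_r(\epsilon)\|G(\mathbf x)-G(\mathbf y)\|.\qquad∎$$

*Proof (Theorem 2).* The pair in Lemma 3 has $d(\mathbf x,\mathbf y)=2h\ge\epsilon$, which gives the lower bound. Since $M\le1$ on the cube, Lemma 6 gives the upper bound. ∎

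## 4 Gain of set equivariant neural networks

Let $T(Z)=[Z,\ \frac1n\mathbf 1\mathbf 1^TZ]$. A *network with $r$ transmissions* is a map
$$F=\Psi_r\circ T\circ\Psi_{r-1}\circ\cdots\circ T\circ\Psi_0,\tag{5}$$
where the block $\Psi_t$ applies a Lipschitz map $\psi_t$ between Euclidean spaces to every row. It is a *ReLU network* if every $\psi_t$ is a ReLU MLP, of any width and depth. PointNetST is the case $r=1$.

**Definition 2.** The *gain* of the network (5) is $\prod_{t=0}^r\mathrm{Lip}(\psi_t)$. The network approximates $H$ *within $\epsilon$* if $\|F(X)-H(X)\|_\infty\le\epsilon$ for all $X\in K$.

The gain is a property of the factorization (5). It can be much larger than the Lipschitz constant of the function $F$.

*Proof (Theorem 1).* **(i)** Let $F$ have gain $\Lambda$ and approximate $\mathrm{Max}$ within $\epsilon$. No $\psi_t$ is constant. Since $T$ is linear, positive scalars can be moved from one block to the next without changing $F$ or $\Lambda$. We may therefore assume that $\psi_0,\dots,\psi_{r-1}$ are 1-Lipschitz and $\psi_r$ is $\Lambda$-Lipschitz.

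Restrict to inputs with first column $\mathbf x$ and all other columns zero. The maps
$$\phi_1(x)=\psi_0(x,0,\dots,0),\qquad\phi_{t+1}(x,g_1,\dots,g_t)=\psi_t\big(\phi_t(x,g_{<t}),\,g_t/n\big)\quad(1\le t<r)$$
define an $r$-round 1-encoder $G$. The output $F(\mathbf x)_i=\psi_r(\phi_r(x_i,g_{<r}),g_r/n)$ is a $\Lambda$-Lipschitz function of $(x_i,G(\mathbf x))$.

Take the pair from Lemma 3 with accuracy $4\epsilon$. It has $x_{n-2}=y_{n-2}$ and $\max\mathbf x-\max\mathbf y=h\ge4\epsilon$. Therefore
$$h/2\le|F(\mathbf x)_{n-2}-F(\mathbf y)_{n-2}|\le\Lambda\|G(\mathbf x)-G(\mathbf y)\|\lesssim\Lambda h/\lambda_r(\epsilon).\tag{6}$$

**(ii)** We pass from scalars to vectors by projections, following Balan et al. (2022). Fix a set $V$ of $n^2(k-1)+1$ unit vectors in $\mathbb R^k$, any $k$ of which are linearly independent. By compactness there is $c_0>0$ such that, for each $\xi\in\mathbb R^k$, at most $k-1$ of them satisfy $|\langle v,\xi\rangle|<c_0\|\xi\|$. So for any $X,Y\in K$, some $v\in V$ satisfies $|\langle v,x_i-y_j\rangle|\ge c_0\|x_i-y_j\|$ for all $i,j$.

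Let $G$ be the encoder of Lemma 6, and put $\tilde G(X)=(G(Xv))_{v\in V}$. Then
$$d(X,Y)\lesssim\max_{v\in V}d(Xv,Yv)\lesssim\lambda_r(\epsilon)\|\tilde G(X)-\tilde G(Y)\|+\epsilon.$$
Given rows $i$ and $j$, change an optimal matching by at most one transposition so that it matches $x_i$ to $y_j$. Its cost grows by at most $2\|x_i-y_j\|$. Since $H$ is equivariant and Lipschitz,
$$\|H(X)_i-H(Y)_j\|\lesssim\lambda_r(\epsilon)\,\big\|(x_i,\tilde G(X))-(y_j,\tilde G(Y))\big\|+\epsilon.$$
Applying (F3) to each output coordinate gives an $O(\lambda_r(\epsilon))$-Lipschitz decoder $\psi$ with $\|\psi(x_i,\tilde G(X))-H(X)_i\|\lesssim\epsilon$.

This computation has the form (5), with rows in Hilbert spaces. Each of the first $r$ blocks keeps $x_i$ and the sums received so far, and appends the next features. Sums are recovered by multiplying means by $n$. These blocks are $O(1)$-Lipschitz, and the last block applies $\psi$.

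It remains to replace the blocks by ReLU MLPs. As $X$ ranges over $K$, the rows produced by each block form a compact set. Composing the block with a suitable finite-rank orthogonal projection moves this set arbitrarily little and does not increase the Lipschitz constant. We may thus assume that all spaces are finite-dimensional.

On any cube, a Lipschitz map can be uniformly approximated by a globally defined piecewise linear map with finitely many pieces and at most twice its Lipschitz constant. To do so, mollify it, interpolate on a fine standard triangulation, and precompose with the projection onto the cube. Every continuous piecewise linear map with finitely many pieces is a ReLU MLP (Arora et al., 2018, Theorem 2.1). Because the blocks are Lipschitz, these replacements can be made to change the output by at most $\epsilon$.

The resulting network has error $O(\epsilon)$ and gain $O(\lambda_r(\epsilon))$. Rescaling $\epsilon$ and using (1) completes the proof. ∎

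*Proof (Corollary 1).* For (a), define $\epsilon_1,\epsilon_2$ by $C\lambda_r(\epsilon_1)=\Lambda$ and $c\lambda_r(\epsilon_2)=2\Lambda$. Theorem 1 gives $\epsilon_2\le\epsilon^*\le\epsilon_1$.

For (b), the linear part of a DeepSets layer is $Z\mapsto ZW_1+\frac1n\mathbf 1\mathbf 1^TZW_2$. Splitting $Z$ into its mean and its centered part shows that its spectral norm is $N=\max(\|W_1\|,\|W_1+W_2\|)$. If $W_2=0$, the layer acts row-wise and is $N$-Lipschitz. Otherwise it is $T$ followed by a row-wise map with Lipschitz constant at most $\|W_1\|+\|W_2\|\le3N$. So the network has the form (5), with gain at most $3^r$ times the product of the spectral norms. Theorem 1(i) applies. ∎

**Message passing layers.** Segol & Lipman also discuss approximating graph layers by set networks. The same law governs the cost of doing so for the message passing layer $H(X)_i=\sum_j|X_{i1}-X_{j1}|$. If $r\le n-2$, the pair in Lemma 3 has $y_{n-2}=y_{n-1}=y_n$, so $H(\mathbf x)_{n-2}-H(\mathbf y)_{n-2}=2h$. Hence (6) holds for this target too. With Theorem 1(ii), the optimal gain is again $\Theta(\lambda_r(\epsilon))$.

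**The range of $r$.** The assumption $r<n$ in the lower bound cannot be relaxed. For $\mathbf x\in[0,1]^n$ set $\theta_0=0$ and
$$\theta_{t+1}=\theta_t+\frac1{n-t}\sum_i(x_i-\theta_t)_+,$$
a variant of the iteration of Michelot (1986). Suppose that $\theta_t\le\max\mathbf x$ and that at most $n-t$ entries exceed $\theta_t$. The increment is the mean of their excesses, padded with zeros to $n-t$ numbers, so it lies between the smallest and largest of these numbers. Both properties therefore pass to $t+1$. Thus $\theta_n=\max\mathbf x$, and the gain needed with $n$ transmissions is bounded.

## 5 Conclusions

We determined, up to constant factors, the gain that an equivariant set network with $r<n$ linear transmissions needs in order to approximate Lipschitz functions. One transmission gives universality at gain $\sqrt{\log(1/\epsilon)}$. A second takes the square root of this, and each further pair adds one logarithm. Max pooling is a worst-case target for every such $r$.

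The results are asymptotic in $\epsilon$ for fixed $n$, and we have not optimized the constants or the width of the constructions. The upper bound controls the Lipschitz constants of whole blocks. Whether the product of the spectral norms of individual layers can also meet the lower bound remains open.
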